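# Shape-Preserving Core Sets for Minimum Volume Enclosing Ellipsoids Have Quadratic Worst-Case Size

Claude

*Autonomous unpublished manuscript*

## Introduction

**The Shape Problem:** Given a finite set $S\subset\mathbb R^d$ and $\rho\ge1$, find a small $X\subseteq S$ whose minimum volume enclosing ellipsoid, MVEE($X$), agrees with MVEE($S$) in every direction up to the factor $\rho$.

**Remarks:**

- Some subset of at most $d(d+3)/2$ points has exactly the same ellipsoid as $S$ (John, 1948).
- If only the volume matters, up to a factor $(1+\epsilon)^d$, then $\mathcal O(d/\epsilon)$ points suffice.
- We show that the shape allows no such saving. For every fixed $\rho$, the worst case requires $\Theta(d^2)$ points. As $\rho\to1$, even the leading constant $1/2$ in John's bound is needed.

## Previous Work

- **Core sets.** In the talk *Approximate Minimum Volume Enclosing Ellipsoids Using Core Sets*, Kumar and Yıldırım obtain $S\subseteq(1+\epsilon)\mathrm{MVEE}(X)$ with $|X|=\mathcal O(d\log d+d/\epsilon)$. See also Kumar and Yıldırım (2005) and Todd (2016). For the volume guarantee, Bhaskara, Mahabadi, and Vakilian (2023) reach $\mathcal O(d/\epsilon)$.
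- **Contact points.** A typical convex body has $d(d+3)/2$ contact points (Gruber, 1988). Yet every body is close to another with nearly linearly many (Rudelson, 1997; Srivastava, 2012; Friedland and Youssef, 2016). These approximation results are free to move the points.
- **Streaming.** Woodruff and Yasuda (2022) and Makarychev, Manoj, and Ovsiankin (2022) prove lower bounds for approximating the ellipsoid itself in one pass. The latter also play a Hadamard basis against the coordinate basis, as we do with simplices. Their bounds rely on restricted access to the input, whereas ours apply to every subset, however it is found.

We know of no earlier superlinear lower bound for the problem above.

## Motivation

- The map $S\mapsto\mathrm{MVEE}(S)$ does not preserve inclusion. So $(1+\epsilon)\mathrm{MVEE}(X)$ may contain $S$ without containing MVEE($S$).
- When the ellipsoid serves as a scatter estimate, a preconditioner, or an information matrix, each axis matters.
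- The matrix of MVEE($S$) is a weighted sum of rank-one terms, and $\mathcal O(d)$ reweighted terms approximate it within a constant factor (Batson, Spielman, and Srivastava, 2012). This suggests that $\mathcal O(d)$ points should suffice. However, MVEE($X$) chooses its own weights.

## Preliminaries

- $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ are the Euclidean, operator, and Frobenius norms. The compression of a matrix $P$ to a subspace $U$ is $P_U$. If $P\succ0$, then $(P^{-1})_U\succeq(P_U)^{-1}$.

- **John's criterion.** Suppose that $S$ consists of unit vectors and has weights $u\ge0$ with $\sum u_pp=0$ and $\sum u_ppp^T=I$. Then MVEE($S$) is the unit ball.

- A *simplex* in $\mathbb R^m$ will mean unit vectors $b_0,\dots,b_m$ with pairwise inner products $-1/m$. Then $\sum b_i=0$ and $\frac m{m+1}\sum b_ib_i^T=I$.

- Let $m+1=4^t$ with $t\ge1$, and put $\Pi=I-\mathbf 1\mathbf 1^T/(m+1)$. In $\mathbf 1^\perp\cong\mathbb R^m$ take $b_i=\sqrt{(m+1)/m}\,\Pi e_i$. The orthogonal matrix $O=(\frac12\mathbf 1\mathbf 1^T-I_4)^{\otimes t}$ fixes $\mathbf 1$ and has entries $\pm(m+1)^{-1/2}$. Hence the vectors $f_j=Ob_j$ form a second simplex, with
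$$\langle b_i,f_j\rangle^2\le\mu_m:=(\sqrt{m+1}-1)^{-2}.\tag{1}$$
Note that $m\mu_m\le3$ and $m\mu_m\to1$.

- Let $\Omega$ be a square matrix of order $m+1$, with vectors $R,R'$ of row and column sums. Let $\bar\Omega$ be the constant matrix with the same total. Orthogonal decomposition gives
$$\|\Omega-\bar\Omega\|_F^2=\|\Pi\Omega\Pi\|_F^2+\frac{|\Pi R|^2+|\Pi R'|^2}{m+1}.\tag{2}$$
Since the $f_i$ have Gram matrix $\frac{m+1}m\Pi$,
$$\|\Pi\Omega\Pi\|_F\le\Big\|\sum\Omega_{ij}f_if_j^T\Big\|_F,\qquad|\Pi R|\le\Big|\sum R_if_i\Big|.\tag{3}$$

**Lemma 1.** For $P\succ0$ of order $n$, let $\delta=\delta(P):=\operatorname{tr}P+\operatorname{tr}P^{-1}-2n$. Then $\delta\ge0$, the eigenvalues of $P$ lie in $[(\delta+2)^{-1},\delta+2]$, and $\|P-I\|_F^2\le\delta(\delta+2)$.

*Proof.* We have $\delta=\sum(\lambda_i+\lambda_i^{-1}-2)=\sum(\lambda_i-1)^2/\lambda_i$, and every term is nonnegative. ∎

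## Shape and Covering Core Sets

Let $X\subseteq S$ affinely span $\mathbb R^d$, so that $|X|\ge d+1$.

- $X$ is a **$\rho$-shape core set** if, in coordinates where MVEE($S$) is a ball, the longest axis of MVEE($X$) is at most $\rho$ times its shortest.
- $X$ is a **$\rho$-covering core set** if some translate of $\rho\,\mathrm{MVEE}(X)$ contains MVEE($S$).

Both notions ignore the center. The first also ignores scale, and the second asks for only one inclusion. If the widths of the two ellipsoids agree within the factor $\rho$ in all directions, then $X$ is both a $\rho^2$-shape and a $\rho$-covering core set.

## A Snapshot of Main Results

Below, $c_0$ and $C$ are positive absolute constants.

**Theorem 1.** For all $d\ge2$ and $\rho\ge1$, there is a finite $S\subset\mathbb R^d$ whose $\rho$-shape core sets all satisfy
$$|X|\ge c_0\,d^2/\rho^8.$$

**Theorem 2.** For all $d\ge2$ and $\rho\ge1$, there is a finite $S\subset\mathbb R^d$ whose $\rho$-covering core sets all satisfy
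$$|X|\ge\frac{c_0\,d^2}{\rho^{20}\log^2d}.$$

**Theorem 3.** For every $\epsilon>0$ and all $d\ge d_0(\epsilon)$, there is a finite $S\subset\mathbb R^d$ whose $(1+\epsilon)$-covering core sets all satisfy
$$|X|\ge\left(\tfrac12-C\epsilon^{1/3}\right)d^2.$$

**Remarks:**

- Each $S$ affinely spans $\mathbb R^d$. The sets in Theorems 1 and 3 are explicit.
- By John's bound, Theorem 1 is tight for fixed $\rho$, and Theorem 2 is tight for fixed $\rho$ up to $\log^2d$. The constant $1/2$ in Theorem 3 is optimal.
- For $0<\gamma<1$, any rule that keeps at most $d^{2-\gamma}$ points distorts the shape by $\Omega(d^{\gamma/8})$ on some input.

## Optimization Formulation

Take an optimal solution of the dual log-determinant problem for $X$, and scale it to have sum $d$. The standard optimality conditions (John, 1948; Todd, 2016) give weights $w\ge0$ on $X$ with the following property. If
$$c=\frac1d\sum w_pp,\qquad M=\sum w_p(p-c)(p-c)^T,\qquad Q=M^{-1},$$
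then $\mathrm{MVEE}(X)=\{x:(x-c)^TQ(x-c)\le1\}$, and
$$(p-c)^TQ(p-c)\le1\quad(p\in X),\qquad\text{with equality if }w_p>0.\tag{4}$$

We set $w=0$ outside $X$, write $w(Y)=\sum_{p\in Y}w_p$, and put
$$G=\sum w_ppp^T=M+d\,cc^T\succeq M.$$
Let $M_S$ denote $M$ for $X=S$. Comparing widths shows that a $\rho$-covering core set has $M\succeq M_S/\rho^2$.

**Lemma 2.** Let $Y\subseteq S$ and $0\le\theta<1$. Let $\mathcal N$ be a subspace of codimension at most $k$ such that
$$\langle\phi,p-c\rangle^2\le\theta\,\phi^TM\phi\qquad(\phi\in\mathcal N,\ p\in Y).$$
Then $w(Y)\le k/(1-\theta)$. In particular, every $w_p$ is at most $1$, and every $Y$ has $w(Y)\le\dim\operatorname{span}Y+1$.

*Proof.* The vectors $\tilde p=M^{-1/2}(p-c)$ satisfy $\sum w_p\tilde p\tilde p^T=I$, and $|\tilde p|=1$ when $w_p>0$. Let $P$ be the orthogonal projection onto $(M^{1/2}\mathcal N)^\perp$. The hypothesis says that $|(I-P)\tilde p|^2\le\theta$ on $Y$. Therefore
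$$(1-\theta)w(Y)\le\sum w_p|P\tilde p|^2=\operatorname{tr}P\le k.$$
For the last two claims take $\theta=0$ and $\mathcal N=\{p-c:p\in Y\}^\perp$. ∎

**Lemma 3.** Let $S$ consist of unit vectors. Suppose that $u\ge0$ satisfies $\sum u_pp=0$ and $\sum u_ppp^T=I+E$, where $\operatorname{tr}E=0$ and $\|E\|_F^2\le1/3$. Then $M_S\succeq I/3$.

*Proof.* Since $I+E\succ0$, the set $S$ affinely spans $\mathbb R^d$. Take $X=S$ and sum (4) against $u$, which has total $d$. This gives $d\ge\operatorname{tr}Q+\operatorname{tr}((Q-I)E)$. Also $\operatorname{tr}M\le\operatorname{tr}G=d$. By Lemma 1, $\delta=\delta(Q)$ satisfies $\delta\le\sqrt{\delta(\delta+2)/3}$. Hence $\delta\le1$ and $Q\preceq3I$. ∎

**Remark:** A similar standard computation limits what can be proved. Let MVEE($S$) be the unit ball and $S\subseteq(1+\epsilon)\mathrm{MVEE}(X)$. Averaging against John's weights for $S$ gives $\operatorname{tr}Q\le(1+\epsilon)^2d$, so $\delta(M)\le(2\epsilon+\epsilon^2)d$. The Kumar–Yıldırım bound then yields covering core sets of size $\mathcal O(d\log d+d^2/\rho^2)$ and shape core sets of size $\mathcal O(d\log d+d^2/\rho)$. Thus a polynomial loss in $\rho$ is unavoidable in Theorems 1 and 2.

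## Cells

Our basic device makes two families of points compete for weight. The family $B$ is small and perfectly balanced. The family $A$ is balanced only when many of its points are used. If $X$ keeps all of $B$, a sparse part of $A$ receives too little weight. If $X$ omits even one point of $B$, then $A$ needs a large weight to fill the gap.

Let $U=U'\oplus U''$ be an orthogonal sum of two $m$-dimensional subspaces. Let $g\perp U$ with $|g|^2\le1/2$, and put $\alpha^2=(1-|g|^2)/2\in[1/4,1/2]$. A **cell** of $S$ consists of:

- the union $B$ of a simplex in $U'$ and a simplex in $U''$;
- the set $A$ of unit vectors $\pm\alpha z_a\pm g$, where $z_a=x_a+y_a$, the vectors $x_a\in U'$ and $y_a\in U''$ have unit length, and $a$ ranges over $N$ indices.

All other points of $S$ must be orthogonal to $U$. Let $w_a\le4$ be the total weight of the points with index $a$, and let $W=w(A)$. Let $\mu$ be an upper bound on $\langle b,z_a\rangle^2$ for all $b\in B$ and all $a$.

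**Lemma 4.**

1. If $B\subseteq X$, then $G_U\preceq4I$ and $\|\sum w_ax_ay_a^T\|_F^2\le64$.
2. If $B\not\subseteq X$, then $\lambda_{\min}(M)\le1/m+\mu W/2$.

*Proof.* 1. Summing (4) over $B$ gives
$$\tfrac{m+1}m\operatorname{tr}Q_U+2(m+1)\,c^TQc\le2(m+1).$$
Hence $\operatorname{tr}(G_U)^{-1}\le\operatorname{tr}Q_U\le2m$. By Lemma 2, $\operatorname{tr}G_U\le w(A\cup B)\le2m+2$. So $\delta(G_U)\le2$, and Lemma 1 gives $G_U\preceq4I$ and $\|G_U-I\|_F^2\le8$. The off-diagonal blocks of $G_U$ are $\alpha^2\sum w_ax_ay_a^T$ and its transpose, and $2\alpha^4\ge1/8$.

2. Let $b\in B\setminus X$. The other $m$ vertices of its simplex each have weight at most $1$. Thus $b^TMb\le b^TGb\le m\cdot m^{-2}+\alpha^2\mu W$. ∎

For $0<T\le m$, the **reference weights** of a cell spread a total of $T$ uniformly over $A$ and put $(1-T\alpha^2/m)\frac m{m+1}$ on each point of $B$. Their first moment is zero, and their second moment is
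$$I_U+Tgg^T+T\alpha^2E_0,\qquad E_0:=\frac1N\sum z_az_a^T-\frac1mI_U.\tag{5}$$
Here $\operatorname{tr}E_0=0$.

## Shape Core Set Size

*Proof of Theorem 1.* If $d<220\rho^2$, the bound follows from $|X|\ge d+1$. Otherwise, let $m+1$ be the largest power of $4$ not exceeding $d/4$. Then $m\ge d/22$, and
$$T:=m/(5\rho^2)\ge2.$$

**Construction.** Write $\mathbb R^d=U\oplus\mathbb Re\oplus U_0$ orthogonally, with $|e|=1$. The set $S$ consists of a simplex in $U_0$ and one cell. The cell has $g=e/\sqrt T$, uses the $b_i$ for its simplices, and uses all pairs $(x_a,y_a)=(f_i,f_j)$.

Since $\sum f_i=0$, we have $E_0=0$. By (5) and John's criterion, MVEE($S$) is the unit ball.

Let $X$ be a $\rho$-shape core set and $\lambda=\lambda_{\min}(M)$, so that $\|M\|\le\rho^2\lambda$. To span $\mathbb R^d$, the set $X$ must contain two vertices of the simplex in $U_0$. They are at least $\sqrt2$ apart, so $\|M\|\ge1/2$ and
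$$2\rho^2\lambda\ge1.\tag{6}$$

We have $e^TGe=W/T$ and $|\langle c,e\rangle|\le W/(d\sqrt T)$. Lemma 2 gives $W\le2m+2\le d/2$. Consequently $W/(2T)\le e^TMe\le W/T$, and so
$$T\lambda\le W\le2T\rho^2\lambda.\tag{7}$$

**No vertex of $B$ is missing.** Otherwise Lemma 4, together with (1), (6), and (7), would give
$$\lambda\le\frac1m+\frac{3W}{2m}\le\frac{(2+3T)\rho^2}m\lambda\le\frac{4T\rho^2}m\lambda=\frac45\lambda.$$

**Counting.** Arrange the weights $w_a$ in a matrix $\Omega$ indexed by $(i,j)$. Testing $G_U\preceq4I$ on the copies of $f_i$ in $U'$ and $U''$ shows that all row and column sums are at most $16$. Hence $|R|^2,|R'|^2\le16W$. By (2), (3), and Lemma 4,
$$\|\Omega\|_F^2\le64+\frac{32W}{m+1}+\frac{W^2}{(m+1)^2}\le132.$$
The matrix $\Omega$ has at most $|X|$ nonzero entries, so $W^2\le132|X|$. Finally, (6) and (7) give $W\ge T/(2\rho^2)=m/(10\rho^4)$. ∎

## Covering Core Set Size

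A covering core set may have very long axes, so excess weight on $A$ is no longer a contradiction. We therefore add *sensor* points that share directions with many cells. If all cells are overweight, the sensor points lose almost all their weight. An axis supported only by them then collapses.

This argument needs cells in which no large subfamily concentrates along one direction. Random signs provide them.

**Lemma 5.** There is an absolute constant $K\ge1$ with the following property. For all large $m$, with $N=\lfloor m^2/(K\log m)\rfloor$, the vectors $x_a,y_a$ of a cell can be chosen so that:

- **(a)** one may take $\mu=K\log m/m$;
- **(b)** $\|\sum\omega_az_az_a^T\|\le K\big(1+\frac{\log m}m\sum\omega_a\big)$ for all $\omega\in[0,4]^N$;
- **(c)** $\|\sum\omega_ax_ay_a^T\|_F^2\ge\frac12\sum\omega_a^2$ for all $\omega\in\mathbb R^N$;
- **(d)** $\|E_0\|_F^2\le8/N$.

*Proof.* We use two published estimates.

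- An $n_1\times n_2$ matrix of independent random signs has norm at most $C_1(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$, where $C_1$ is absolute (Vershynin, 2018, Theorem 4.4.5).
- Suppose that independent positive semidefinite matrices of order $N$ have norm at most $\zeta$, and their sum has mean $I$. Then the sum is $\succeq I/2$ with probability at least $1-Ne^{-1/(8\zeta)}$ (the matrix Chernoff bound; Tropp, 2012).

Draw all $x_a,y_a$ independently and uniformly from $\{\pm m^{-1/2}\}^m$.

For (a), Hoeffding's inequality gives $\Pr(\langle b,z_a\rangle^2>10\log m/m)\le2m^{-5}$. There are $\mathcal O(m^3)$ pairs $(b,a)$.

For (b), apply the first estimate to every set $J$ of indices, with $t^2=3|J|\log m$. There are at most $m^{2k}$ sets of size $k$. So with probability $1-o(1)$,
$$\Big\|\sum_{a\in J}z_az_a^T\Big\|=\mathcal O\Big(1+\frac{|J|\log m}m\Big)\quad\text{for all }J.$$
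Now (b) follows, because $\omega/4$ is a convex combination of indicators of sets of size at most $\lceil\sum\omega_a/4\rceil$.

For (c), let $\Gamma$ be the Gram matrix of the $x_a$. With probability $1-o(1)$, we have $\|\Gamma\|=\mathcal O(1+N/m)$. Condition on such $x_a$. The Gram matrix of the $x_ay_a^T$ is
$$\sum_{i=1}^mD_i\Gamma D_i,\qquad D_i=\operatorname{diag}\big((y_a)_i\big)_{a\le N}.$$
The summands are independent and positive semidefinite. Each has mean $I/m$ and norm $\|\Gamma\|/m=\mathcal O(1/(K\log m))$. For large $K$, the second estimate gives (c) with probability $1-o(1)$.

Finally, $\mathbb E\|E_0\|_F^2\le4/N$, so (d) holds with probability at least $1/2$. ∎

*Proof of Theorem 2.* Put
$$L=3\rho^2,\quad h=\lceil12L\rceil,\quad m=\Big\lfloor\frac{d-h^2-1}{2h^2}\Big\rfloor,\quad T=\frac m{K'L^2\log m},$$
where $K'\ge24K^2$ is a large absolute constant. We may assume that $d/(\rho^{20}\log^2d)$ exceeds a large constant, since otherwise $|X|\ge d+1$ suffices. Then $m$ is large, $m\ge2L$, $m=\Theta(d/L^2)$, and $T\ge2$.

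**Construction.** Decompose $\mathbb R^d$ orthogonally as
$$U_1\oplus\dots\oplus U_{h^2}\oplus V\oplus\mathbb Re\oplus U_0,\qquad\dim U_j=2m\ \ (j\ge1),\quad\dim V=h^2,\quad|e|=1.$$
Split an orthonormal basis $e_1,\dots,e_{h^2}$ of $V$ into $h$ groups of size $h$. Let $v_l$ be the normalized sum of group $l$. On $V$, define
$$P=\sum_lv_lv_l^T,\qquad H=(I-P/2)^{1/2},\qquad g_j=He_j/\sqrt T.$$
The set $S$ consists of:

- for each $j\ge1$, a cell $A_j\cup B_j$ from Lemma 5, with subspace $U_j$ and vector $g_j$;
- the sensor set $Y=\{(\pm\sqrt h\,v_l\pm\sqrt2\,e)/\sqrt{h+2}:1\le l\le h\}$;
- a simplex in $U_0$, if $U_0\ne0$.

Give the cells their reference weights, and give the simplex in $U_0$ its John weights. Spread a total of $h/2+1$ uniformly over $Y$. Then $Y$ contributes $P/2+ee^T$ to the second moment, while
$$T\sum g_jg_j^T=I_V-P/2.\tag{8}$$
The first moment vanishes. By (5) and (d), the second moment is $I+E$ with $\operatorname{tr}E=0$ and $\|E\|_F^2\le2h^2T^2/N\le1/3$. By Lemma 3, every $\rho$-covering core set $X$ satisfies
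$$M\succeq I/L.\tag{9}$$
Fix such an $X$, and write $W_j=w(A_j)$.

**Step 1: no cell is light.** Let $\psi=H^{-1}e_j$, and let $l$ be the group of $j$. Then $|\psi|\ge1$. The vector $\psi$ is orthogonal to every $g_i$ with $i\ne j$ and every $v_k$ with $k\ne l$. Also $\langle\psi,g_j\rangle^2=1/T$ and $\langle\psi,v_l\rangle^2=2/h$.

The sensor points with index $l$ have total weight at most $3$, by Lemma 2. Thus
$$\frac1L\le\psi^TG\psi\le\frac{W_j}T+\frac6h,\qquad\text{so}\qquad W_j\ge\frac T{2L}.\tag{10}$$

**Step 2: some $B_j$ lies in $X$.** Suppose not. Lemma 4, (a), and (9) give $W_j\ge m/(KL\log m)$ for all $j$. Put $\Lambda=2K^2L\log m/m$. By (b), in each cell,
$$\frac1{W_j}\le\Lambda,\qquad\frac1{W_j}\Big\|\sum w_az_az_a^T\Big\|\le\Lambda.$$

Let $\phi$ be orthogonal to $c$ and $e$, so that $\phi^TG\phi=\phi^TM\phi$. Let $\phi_j$ and $\phi_V$ be its projections onto $U_j$ and $V$. A point $p\in A_j$ with index $a$ satisfies
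$$\langle\phi,g_j\rangle^2\le2\langle\phi,p\rangle^2+\langle\phi,z_a\rangle^2.$$
Average over $A_j$ with weights $w_p/W_j$, sum over $j$, and use (9):
$$\sum_j\langle\phi,g_j\rangle^2\le\Lambda\Big(2\phi^TG\phi+\sum_j|\phi_j|^2\Big)\le3\Lambda L\,\phi^TM\phi.$$
By (8), the left side is at least $|\phi_V|^2/(2T)$. Hence every $p\in Y$ satisfies
$$\langle\phi,p-c\rangle^2\le|\phi_V|^2\le6T\Lambda L\,\phi^TM\phi\le\tfrac12\phi^TM\phi.$$
Lemma 2, with $k=2$ and $\theta=1/2$, gives $w(Y)\le4$. Only the points of $Y$ have a component along $e$. So $e^TMe\le8/(h+2)<1/L$, contradicting (9).

**Step 3: counting.** Take a cell with $B_j\subseteq X$. Lemma 4 and (c) give $\sum w_a^2\le128$, so $W_j^2\le128|X|$. By (10),
$$|X|\ge\frac{T^2}{512L^2}=\Omega\Big(\frac{d^2}{L^{10}\log^2d}\Big).\qquad∎$$

## Refined Core Set Size

To reach the constant $1/2$, we use many simplices and place a family of points between every two of them. Each family has its own offset, through which $M$ records the family's weight.

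*Proof of Theorem 3.* By enlarging $C$, we may assume that $\epsilon$ is below a small absolute constant. Put $\eta=(1+\epsilon)^2-1\le3\epsilon$ and $r_0=\lceil\epsilon^{-1/3}\rceil\ge40$.

Choose a power of four $m+1\in(d/(8r_0),\,d/(2r_0)]$. Let $r$ be the largest integer with $rm+\binom r2+2\le d$, and put $q=\binom r2$. For large $d$,
$$r_0\le r\le9r_0,\qquad rm\le d\le(r+2)m.$$
Write $\mathbb R^d=U\oplus V$ and $U=U_0\oplus\dots\oplus U_r$ orthogonally. Here $\dim V=q$, the dimension $m_s$ of $U_s$ equals $m$ for $s\ge1$, and $m_0\ge2$.

**Construction.** There are $q+1$ families $F$: one called $B$, and one called $A_{st}$ for each pair $1\le s<t\le r$. Set $T_B=d/3$, and $T_F=T:=2d/(3q)$ for all other families. Then $(m+1)/r\le T\le m+1$.

In $\mathbb R^{q+1}$ let $v=\sum\sqrt{T_F}\,e_F$. Identify $V$ with $v^\perp$, and put $g_F=e_F/\sqrt{T_F}-v/d$. Then
$$\sum T_Fg_F=0,\qquad\sum T_Fg_Fg_F^T=I_V,\qquad\langle g_F,g_{F'}\rangle=\frac{1_{F=F'}}{T_F}-\frac1d.\tag{11}$$
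Let $(b_i^s)$ be a simplex in $U_s$. For $s\ge1$, let $(f_i^s)$ be its companion from (1). The set $S$ is the union of
$$B=\{\beta b_i^s+g_B:0\le s\le r,\ 0\le i\le m_s\},\qquad A_{st}=\{\alpha(f_i^s+f_j^t)+g_{A_{st}}:0\le i,j\le m\}.$$
We take $\beta^2=1-2/d$ and $2\alpha^2=1-1/T+1/d$, so that all points are unit vectors. For large $d$, we have $1/4\le\alpha^2\le1/2$.

Spread weight $T$ uniformly over each $A_{st}$. These families contribute $\tau_sI$ to the second moment on $U_s$, where $\tau_0=0$ and, for $s\ge1$,
$$\tau_s=\frac{(r-1)T\alpha^2}m\le\frac{(r-1)T}{2m}=\frac{2d}{3rm}\le0.7.$$
Give each point $\beta b_i^s+g_B$ the weight $(1-\tau_s)m_s/(\beta^2(m_s+1))$. The total on $B$ is $(d-q-2\alpha^2qT)/\beta^2=d/3=T_B$. All mixed moments vanish because each simplex sums to zero. By (11) and John's criterion, MVEE($S$) is the unit ball.

Let $X$ be a $(1+\epsilon)$-covering core set, so that $Q\preceq(1+\eta)I$. Write $W_F=w(F)$.

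**Step 1: each family keeps almost its full weight.** Put $\phi_F=T_Fg_F$. On $S$, the function $\langle\phi_F,\cdot\rangle$ is the indicator of $F$ minus a constant. Hence
$$W_F\Big(1-\frac{W_F}d\Big)=\phi_F^TM\phi_F\ge\frac{|\phi_F|^2}{1+\eta}=\frac{T_F(1-T_F/d)}{1+\eta}.$$
The function $x(1-x/d)$ increases on $[0,T_F]$. Since $T_F\le d/3$, its value at $(1-2\eta)T_F$ is at most $(1-2\eta)(1+\eta)$ times its value at $T_F$. This factor is less than $1/(1+\eta)$. Therefore
$$W_F\ge(1-2\eta)T_F\quad\text{for every }F.\tag{12}$$
The weights sum to $d$, so $W_B\le(1+4\eta)d/3$. Likewise, the families $A_{st}$ that involve a given index have total weight at most $(r-1)T+2\eta d$.

**Step 2: $B\subseteq X$.** Suppose that $\beta b+g_B\notin X$, where $b=b_i^s$. If $s=0$, then $b^TGb\le1/m_0\le1/2$. If $s\ge1$, the argument of Lemma 4 gives
$$b^TGb\le\frac1m+\frac{\mu_m}2\big((r-1)T+2\eta d\big)\le\frac1m+m\mu_m\big(0.7+\eta(r+2)\big)<0.8,$$
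for small $\epsilon$ and large $d$. Both cases contradict $M\succeq I/(1+\eta)$.

**Step 3: $G$ is close to $I$.** Put $\nu=(g_B-c)^TQ(g_B-c)$. By the Cauchy–Schwarz inequality,
$$\nu\ge\frac{\langle\phi_B,g_B-c\rangle^2}{\phi_B^TM\phi_B}=\frac1{W_B}-\frac1d\ge\frac{2-12\eta}d.$$
Sum (4) over $B$, with coefficient $m_s/(m_s+1)$ on the $s$th simplex. This gives
$$\beta^2\operatorname{tr}Q_U\le(d-q)(1-\nu)\le(d-q)(\beta^2+12\eta/d).$$
As $d-q\le\beta^2d$, we get $\operatorname{tr}Q_U\le d-q+12\eta$. Also $\operatorname{tr}Q_V\le(1+\eta)q$. Thus
$$\Delta:=\operatorname{tr}Q-d\le(q+12)\eta\le2q\eta\le1.$$
Now $\operatorname{tr}G=d$ and $G^{-1}\preceq Q$, so $\delta(G)\le\Delta$. Moreover, $0\le\delta(M)=\Delta-d|c|^2$. By Lemma 1,
$$\|G-I\|_F^2\le3\Delta,\qquad d|c|^2\le\Delta.\tag{13}$$

**Step 4: few points are missing.** Let $\sigma_F$ be the projection of $\sum_{p\in F}w_pp$ onto $U$. The block of $G$ between $U$ and $V$ is $G_{UV}=\sum\sigma_Fg_F^T$. Since $g_F+v/d=e_F/\sqrt{T_F}$, $g_F\perp v$, and $|v|^2=d$,
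$$\sum_F\frac{|\sigma_F|^2}{T_F}=\|G_{UV}\|_F^2+\frac1d\Big|\sum_F\sigma_F\Big|^2\le\|G_{UV}\|_F^2+d|c|^2.\tag{14}$$

Let $\Omega^{st}$ be the matrix of weights on $A_{st}$. The block of $G$ between $U_s$ and $U_t$ is $G_{st}=\alpha^2\sum\Omega^{st}_{ij}f_i^s(f_j^t)^T$. From (2), (3), and $T\le m+1$,
$$\|\Omega^{st}-\bar\Omega^{st}\|_F^2\le16\|G_{st}\|_F^2+4|\sigma_{A_{st}}|^2/T.$$
Summing over all pairs and using (13) and (14),
$$\sum_{s<t}\|\Omega^{st}-\bar\Omega^{st}\|_F^2\le8\|G-I\|_F^2+4d|c|^2\le56q\eta.$$

By (12), the entries of $\bar\Omega^{st}$ are at least $T/(2(m+1)^2)\ge1/(2r(m+1))$. Each point of $A_{st}\setminus X$ gives a zero entry of $\Omega^{st}$. So at most $224r^2\eta\cdot q(m+1)^2$ points of the families $A_{st}$ are missing. It follows that
$$|X|\ge(1-224r^2\eta)\,q(m+1)^2\ge(1-224r^2\eta)\Big(1-\frac5r\Big)\frac{d^2}2.$$
Both $r^2\eta$ and $1/r$ are $\mathcal O(\epsilon^{1/3})$. ∎

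## Extensions: Slabs and Optimal Designs

For the centered ellipsoid $\mathrm{MVEE}(X\cup-X)$, condition (4) holds with $c=0$ and $M=G$. The proofs of Theorems 1 and 2 remain valid with these values, using $|X|\ge d$ in the trivial ranges. Theorem 2 then has two further readings, each with the worst-case lower bound $c_0d^2/(\rho^{20}\log^2d)$.

- **Slabs.** By polarity, that many of the constraints $|\langle p,y\rangle|\le1$ are needed before their maximum volume inscribed ellipsoid fits inside $\rho$ times that of the full system.
- **Designs.** That many candidate points are needed before the D-optimal design on them estimates every linear functional with at most $\rho^2$ times its variance under the full D-optimal design. For fixed $\rho>1$, spectral sparsification gives a design on $\mathcal O(d)$ points with this guarantee. The loss comes from optimizing the weights again on the chosen support.

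## Conclusions and Future Directions

- For fixed $\epsilon$, nearly linearly many points give an ellipsoid whose $(1+\epsilon)$-dilate contains $S$. Asking that dilate to contain MVEE($S$) can require almost $d^2/2$ points when $\epsilon$ is small and $d$ is large.
- Preserving the shape within any fixed factor takes $\Theta(d^2)$ points in the worst case.
- Our exponents of $\rho$ do not match the upper bounds. What are the correct ones?
- Is a logarithmic loss necessary in Theorem 2 for large fixed $\rho$?
- In Theorems 1 and 2, many reference weights are close to $1$. Do smaller core sets exist, for large fixed $\rho$, when no such point or tight cluster of points is present?
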